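\documentclass[11pt,a4paper,reqno]{amsart}
\usepackage{amsmath,amssymb,mathtools,enumitem}
\usepackage[margin=2.7cm]{geometry}

\newtheorem{Thm}{Theorem}[section]
\newtheorem{Prop}[Thm]{Proposition}
\newtheorem{Lem}[Thm]{Lemma}
\newtheorem{Cor}[Thm]{Corollary}
\newtheorem{As}[Thm]{Assumption}
\newtheorem{Prob}[Thm]{Problem}
\newtheorem{Def}[Thm]{Definition}
\newtheorem{Rem}[Thm]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Cp}{\mathbb{C}_+}
\newcommand{\Cb}{\overline{\mathbb{C}}_+}
\newcommand{\RH}{\mathcal{R}}
\newcommand{\Halt}{\mathcal{H}}
\newcommand{\cc}{\mathfrak{c}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ydes}{y^{\rm d}}
\newcommand{\iu}{\mathrm{i}}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\diag}{diag}

\title[Undecidability of robust output regulation]{Robust Output Regulation of Interval Plants by Linear Time-Invariant Controllers Is Undecidable}
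\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We study output regulation of continuous-time multivariable plants whose state matrix is known entry by entry up to independent intervals. We prove that no algorithm decides whether such a box of plants admits a common linear time-invariant output regulator of unrestricted order. This holds for one fixed box and one fixed input matrix, with only the output matrix depending on an integer. It holds under the promise that either every positive precision is achievable or every such controller leaves some plant unstable. Consequently, the least controller order has no computable bound. For the same class of controllers, we show that no algorithm approximates the optimal worst-case $H_\infty$ norm over a box of stable plants. The proof reduces Hilbert's tenth problem to an interpolation problem, which is then embedded in a box where each uncertain parameter occupies a single entry.
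\end{abstract}

\maketitle

%======================================================================
\section{Introduction}
%======================================================================

The most direct description of an imprecisely known plant is an interval for each entry of its state-space matrices. Sarafraz, Proskurnikov, Tavazoei, and Mohajerin Esfahani~\cite{SPTM} sought a computational method for designing one output regulator for all plants in such a box. They fix a proportional-integral structure and obtain a sufficient condition. They also name three sources of conservatism: a common Lyapunov function, the matrix cube relaxation, and the numerical treatment of a nonconvex program.

Given unlimited computing time, all three can be removed, because the design of a controller of any \emph{given} order is a decidable problem of real algebra~\cite{Tarski,ABJ}. The restriction on the order is different. A failure at one order says nothing about the next. This leads to the question addressed here:
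\begin{quote}
\emph{Is there an algorithm, however slow, that takes a box of plants and decides whether some linear time-invariant (LTI) output controller regulates all of them?}
\end{quote}
We show that there is none.

\paragraph*{\bf Related literature on robust control}
Stability analysis of an interval matrix is NP-hard~\cite{Nem} but decidable. The search for a common quadratic Lyapunov function has a relaxation that is tight up to a universal factor~\cite{BTN}. For synthesis with free controller order, exact results are known in special cases. An uncertain gain leads to Nevanlinna--Pick interpolation~\cite{Tan}, and uncertainty acting through a single scalar channel leads to a convex problem~\cite{RM}. Exact decision for segments of coprime factors is treated in~\cite{Qiu}.

\paragraph*{\bf Related literature on computational limits}
Static output feedback stabilization was recently proved NP-hard~\cite{Lof,ACNT}. Undecidability is known for analysis problems of nonlinear and hybrid systems; see~\cite{BT} and the recent work~\cite{Korda}. The closest result on linear synthesis is due to Blondel and Gevers~\cite{BG}. They showed that simultaneous stabilizability of three plants cannot be tested by finitely many rational operations and sign tests on the coefficients. This excludes a class of criteria, but it does not exclude algorithms. We know of no published undecidability result for the control of interval plants.

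Our starting point is the unsolvability of Hilbert's tenth problem~\cite{Davis}. Denef~\cite{Denef} transferred it to equations in real rational functions, but three obstacles prevent the use of his theorem here. First, robust stability is an open condition, so it cannot impose equations on a controller. Second, the controller is a full matrix with no prescribed structure. Third, the entries of a box vary independently, so a box that contains some chosen plants also contains all their entrywise mixtures.

\paragraph*{\bf Our contributions}
The following results concern continuous-time multivariable plants, constant real uncertainty, and LTI output feedback of arbitrary finite order.
\begin{enumerate}[label=$(\roman*)$]
\item {\bf Undecidability:} For a fixed box and an output matrix that depends on one integer, the existence of a robust regulator is undecidable (Theorem~\ref{thm.main}). Each plant in the box is stabilizable and detectable and has solvable regulator equations.
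\item {\bf Order and performance:} The least order of a robust controller has no computable bound (Corollary~\ref{cor.order}). For a box of stable plants, no algorithm distinguishes an optimal worst-case $H_\infty$ norm of $0$ from one of at least $1$ (Corollary~\ref{cor.hinf}).
\item {\bf Embedding in a box:} Polynomial equations and positivity constraints on transfer functions can be imposed on an unstructured controller by a box (Theorem~\ref{thm.embed}). They hold up to an error that is forced to shrink as the solution grows. This result overcomes the three obstacles above.
\item {\bf Integers from interpolation:} We construct constraints of this kind whose approximate solutions already determine exact solutions of a Diophantine equation (Proposition~\ref{prop.integers}).
\end{enumerate}
We borrow three known devices: detecting integers with a periodic function~\cite{Rich}, representing polynomials by paths in a graph~\cite{Val}, and the slit domain associated with an uncertain gain~\cite{Tan}.

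Section~\ref{sec.problem} states the problem. Section~\ref{sec.embed} proves the embedding theorem, and Section~\ref{sec.integers} encodes the integers. The two are combined in Section~\ref{sec.main}.

\paragraph*{\bf Notation}
We write $\N=\{1,2,\dots\}$, and $e_j$ for the coordinate vectors. The open right half-plane is $\Cp$, and $\Cb$ is its closure including $\infty$. The ring of real rational functions without poles in $\Cb$ is $\RH$. A holomorphic function is called \emph{real} if it is real on the real axis. Throughout,
\[
\lambda=\frac1{s+1},\qquad
\Omega_M=\Big\{s:\ \Big|\frac{s-1}{s+1}\Big|<\frac{M-1}{M+1}\Big\}\quad(M>1).
\]
Thus $|\lambda|\le1$ on $\Cb$, and $\Omega_M$ is the disc with diameter $(1/M,M)$. The disc $\Omega_4$ contains $1$, $2$, and $1\pm\iu$. The letter $\cc$ denotes positive constants that may change from line to line.

%======================================================================
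\section{Problem Statement}\label{sec.problem}
%======================================================================

As in~\cite{SPTM}, the plant is
\begin{equation}\label{eq.plant}
\dot x=A^\star x+B^\star u+k^\star(x),\qquad y=Cx .
\end{equation}

\begin{As}[Admissible plants]\label{as.box}
The matrices $A,B,C,A_b,B_b$ are known and rational.
\begin{enumerate}[label=(\roman*)]
\item The constant matrices $A^\star,B^\star$ satisfy $|A^\star-A|\le A_b$ and $|B^\star-B|\le B_b$ entrywise.
\item The function $k^\star$ is continuous, and $\|k^\star(x_1)-k^\star(x_2)\|\le k_b$ for all $x_1,x_2$.
\end{enumerate}
\end{As}

A \emph{controller} is a system
\begin{equation}\label{eq.controller}
\dot w=A_cw+B_cy+\xi_1,\qquad u=C_cw+D_cy+\xi_2
\end{equation}
with constant real coefficients. Its order $\dim w$ is arbitrary. The \emph{closed-loop matrix} is
\[
\begin{bmatrix}A^\star+B^\star D_cC&B^\star C_c\\ B_cC&A_c\end{bmatrix}.
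\]
The controller is \emph{robustly stabilizing} if this matrix is Hurwitz throughout the box. It achieves \emph{$\eps$-practical regulation} to $\ydes$ if, for every admissible plant, every closed-loop solution satisfies
\begin{equation}\label{eq.goal}
\sup_{t\ge0}\|(x(t),w(t))\|<\infty,\qquad
\limsup_{t\to\infty}\|y(t)-\ydes\|\le\eps .
\end{equation}

\begin{Prob}[Existence of a regulator]\label{prob}
Given the matrices in Assumption~\ref{as.box} and rational $k_b\ge0$, $\eps\ge0$, and $\ydes$, decide whether some controller~\eqref{eq.controller} achieves~\eqref{eq.goal}.
\end{Prob}

%======================================================================
\section{Embedding Functional Constraints in a Box}\label{sec.embed}
%======================================================================

This section shows that a box can impose nonlinear constraints on the transfer matrix of a controller.

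\begin{Def}[Constraint system]\label{def.system}
A constraint system consists of finite sets $\mathcal F,\mathcal G$ of polynomials in $z=(z_1,\dots,z_n)$ with coefficients in $\Q[\lambda]+\kappa\,\Q[\lambda]$. Here $\kappa\in(0,1]$ is a numerical parameter.
\begin{enumerate}[label=(\roman*)]
\item An \emph{exact solution} is a vector $z\in\RH^n$ with $f(z)=0$ and $\re g(z)>0$ on $\Cb$ for all $f\in\mathcal F$, $g\in\mathcal G$.
\item An \emph{$M$-approximate solution} is a vector $z$ of real holomorphic functions on $\Omega_M$ such that $|z_i(2)|\le M$ for all $i$, and
\[
|f(z)|\le 1/M,\qquad \re g(z)\ge-1/M\qquad\text{on }\Omega_M
\]
for all $f\in\mathcal F$, $g\in\mathcal G$.
\end{enumerate}
\end{Def}

\begin{Thm}[Embedding]\label{thm.embed}
For every constraint system there is a family of plants with rational data,
\begin{equation}\label{eq.core}
\dot x=A_\delta x+Bu,\qquad y=(C_0+\kappa C_1)x,\qquad \delta\in[0,1]^{n_\delta},
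\end{equation}
in which each $\delta_i$ is a single entry of $A_\delta$, no two of them share a row or column, and all other entries are fixed. For every $\kappa\in(0,1]$ it has the following properties.
\begin{enumerate}[label=(\roman*)]
\item Every plant~\eqref{eq.core} is stabilizable and detectable.
\item If there is an exact solution, then there is a robustly stabilizing controller.
\item If some controller leaves no closed-loop eigenvalue in $\Cp$ for any $\delta$, then there is an $M$-approximate solution for some $M\ge8$.
\end{enumerate}
\end{Thm}

The construction uses an odd integer $\nu$ and an integer $\beta>12$. We take $\nu$ large in terms of the constraint system, and then $\beta$ large in terms of the system and $\nu$.

\subsection{Tests}

For each $g\in\mathcal G$, add two unknowns $z_a,z_b$ and the equations
\begin{equation}\label{eq.pair}
z_a=g(z),\qquad z_az_b=1 .
\end{equation}
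An exact solution extends to these unknowns, with $\re z_a>0$ and $\re z_b>0$ on $\Cb$. We keep the symbols $n$ and $\mathcal F$ for the enlarged system.

The plant will have inputs and outputs numbered $0,1,\dots,d$, called \emph{channels}. To each channel $j\ge1$ we attach a variable $q_j$. We write $h=q_{n+1}$, and the intended meaning is $z_i=q_i/h$ for $i\le n$. Homogenize each $f\in\mathcal F$ to a form $h^{D}f(q_1/h,\dots,q_n/h)$ of some degree $D\ge1$. Give every factor of every monomial of this form a new channel, called a \emph{copy} of the channel of that factor. Let $\tilde f$ be the form written in these copies. Finally, add $\nu$ further copies of $h$ and one last channel $d$.

A \emph{test} is a matrix $T$ of size $d+1$ with a strictly lower triangular $d\times d$ block $N$. Its \emph{value} is the polynomial $t$:
\begin{equation}\label{eq.test}
T=\begin{bmatrix}p&r\\ c&N\end{bmatrix},\qquad
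t(q)=p+r(I-XN)^{-1}Xc,\qquad X=\diag(q_1,\dots,q_d).
\end{equation}
A constant $p$ plus a sum of square-free monomials on disjoint sets of channels is the value of a test. Indeed, for a monomial in the channels $j_1<\dots<j_k$, let $c_{j_1}$ be its coefficient, put $N_{j_{i+1}j_i}=1$, and put $r_{j_k}=1$. This realization is understood whenever a test is specified by its value. We use the following tests.
\begin{enumerate}[label=(T\arabic*)]
\item $p=0$, $N=0$, $r=\pm e_i^\top$, $c=\pm e_j$, for all $i\ne j$ and all four signs. The value is $0$.
\item The values $1$, $h$, and $1\pm q_i$ for all $i$.
\item The values $\pm(q_j-q_i)$ whenever $j$ is a copy of $i$, and $\pm\tilde f$ for $f\in\mathcal F$.
\item The value $\theta q_a+(1-\theta)q_b$ for each pair~\eqref{eq.pair}, with a parameter $\theta\in[0,1]$.
\item The value given by the product of the $\nu$ further copies of $h$, minus $q_d$.
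\item $p=0$, $N=0$, $r=\frac12e_d^\top$, $c=2e_d$. The value is $q_d$.
\end{enumerate}
Index these tests by $v$, and write $v=*$ for (T6). In every test $p_v\in\{0,1\}$, and only $c_v$ may depend on $\lambda$, $\kappa$, or $\theta$.

\subsection{Selecting tests with independent parameters}

We now place all tests in one cube. The unwanted mixtures will carry a positive penalty in the entry $p$.

For each $v$, choose a nonempty index set $E_v$, rational columns $b_e$, and rational rows $l_e$ $(e\in E_v)$ such that
\[
\sum_{e\in E_v}b_el_e=N_v,\qquad \sum_{e\in E_v}l_e=r_v,
\]
and each $b_el_e$ is strictly lower triangular. To do so, take one index for each nonzero entry of $N_v$, and one more with $b_e=0$. The sets $E_v$ are taken disjoint.

The vector $\delta$ consists of parameters $\omega_v$ for all tests, $\gamma_e$ for all indices $e$, and $\theta_v$ for the tests (T4). Each ranges over $[0,1]$. For $e\in E_v$ put
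\[
\pi_e=1-2\omega_v+\sum_{v'\ne v}\omega_{v'},
\]
and define
\begin{equation}\label{eq.Tdelta}
T(\delta)=\sum_v\omega_v
\begin{bmatrix}p_v+|E_v|&0\\ c_v+\sum_{e\in E_v}b_e&0\end{bmatrix}
+\sum_e\gamma_e\begin{bmatrix}1\\ b_e\end{bmatrix}
\begin{bmatrix}\pi_e&l_e\end{bmatrix}.
\end{equation}
This matrix has the form~\eqref{eq.test}. Let $p(\delta)$ be its corner entry and $t(\delta,q)$ its value. We say that $\delta$ \emph{selects} $v$ if $\omega_v=1$, $\gamma_e=1$ for $e\in E_v$, and all other $\omega$'s and $\gamma$'s vanish.

\begin{Lem}[Penalty]\label{lem.penalty}
If $\omega=0$ and $\gamma=0$, then $T(\delta)=0$. If $\delta$ selects $v$, then $T(\delta)=T_v$. At every other point of the cube $p(\delta)>0$, and at every other vertex $p(\delta)\ge1$.
\end{Lem}

\begin{proof}
The first claim is clear. If $\delta$ selects $v$, then $\pi_e=-1$ for $e\in E_v$, which gives the second. In general,
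\[
p(\delta)=\sum_v\omega_vp_v+\sum_v\sum_{e\in E_v}
\Big[\omega_v(1-\gamma_e)+\gamma_e(1-\omega_v)+\gamma_e\sum_{v'\ne v}\omega_{v'}\Big].
\]
All terms are nonnegative, and at a vertex they are integers. The brackets all vanish only if $\gamma_e=\omega_v\in\{0,1\}$ for all $e\in E_v$ and at most one $\omega_v$ equals $1$.
\end{proof}

\subsection{State-space realization}

Multiplication of a signal $\zeta$ by $\delta_i\lambda^2$ is realized by two new states,
\[
\dot x_1=-x_1+\zeta,\qquad \dot x_2=-x_2+\delta_ix_1 .
\]
We use one such element for each parameter. Let the input be $(\tilde u_0,\bar u)\in\R\times\R^d$. A first layer of elements produces the signals $\lambda^2\omega_v\tilde u_0$. Fixed chains of the filter $\lambda$ produce $\lambda^2\tilde u_0$ and $\lambda^2\bar u$. Each signal $\lambda^2(\pi_e\tilde u_0+l_e\bar u)$ is a fixed linear combination of these. A second layer multiplies it by $\gamma_e\lambda^2$, and multiplies $\lambda^2\omega_v\tilde u_0$ by $\theta_v\lambda^2$. Further fixed chains produce the signals $\lambda^k\omega_v\tilde u_0$, $k\ge4$, needed for the first sum in~\eqref{eq.Tdelta}.

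A linear combination of the states now gives an output with transfer matrix $\lambda^4T(\delta)$. The number $\kappa$ occurs only in the output matrix, and it occurs affinely. The state matrix is triangular with diagonal entries $-1$. Finally, the signal $\lambda^2\omega_*\tilde u_0$ is a state, and we close one internal loop through it:
\begin{equation}\label{eq.loop}
\tilde u_0=u_0+\beta\,\lambda^2\omega_*\tilde u_0 .
\end{equation}
With the input $u=(u_0,\bar u)$, this defines the family~\eqref{eq.core}.

Put $D_\delta=\diag(1-\beta\omega_*\lambda^2,I_d)$ and $n_x=\dim x$. The plant has transfer matrix $\lambda^4T(\delta)D_\delta^{-1}$ and characteristic polynomial $(s+1)^{n_x}\det D_\delta$. For a controller with transfer matrix $K_c$, the closed-loop characteristic polynomial is therefore
\begin{equation}\label{eq.chi}
(s+1)^{n_x}\det(sI-A_c)\,\chi_\delta(s),\qquad
\chi_\delta=\det\big(D_\delta-KT(\delta)\big),\quad K=\lambda^4K_c .
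\end{equation}
The function $\chi_\delta$ is affine in each parameter separately. Indeed, $\omega_v$ and $\theta_v$ affect only column $0$ of the determinant, and $\gamma_e$ multiplies a matrix of rank at most one. For $K=\diag(-\Lambda,X)$, a Schur complement gives
\begin{equation}\label{eq.diag}
\chi_\delta=1-\beta\omega_*\lambda^2+\Lambda\,t(\delta,q).
\end{equation}
In particular, $t(\delta,q)$ is also affine in each parameter separately.

\subsection{From exact solutions to controllers}

\begin{proof}[Proof of Theorem~\ref{thm.embed}(i)]
The only possible eigenvalue of $A_\delta$ with nonnegative real part is $\sqrt{\beta\omega_*}-1$. It is then simple, and $\omega_*>0$. By Lemma~\ref{lem.penalty}, either $p(\delta)>0$ or $T(\delta)=T_*$. In both cases column $0$ of $T(\delta)$ has a nonzero constant entry. The eigenvalue is thus a pole of the transfer matrix. Being simple, it is controllable and observable.
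\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm.embed}(ii)]
Let $z$ be an exact solution and let $h>0$ be a small constant. Put $q_i=hz_i$ for $i\le n$, give each copy the value of its original, and put $q_d=h^\nu$.

The tests (T1), (T3), and (T5) have value zero. For small $h$, the values of (T2) and (T4) have positive real part on $\Cb$. The test (T6) has value $h^\nu$. Also $|t(\delta,q)-p(\delta)|\le\frac12$ on $\Cb$ for small $h$, so $\re t\ge\frac12\ge h^\nu$ at the penalized vertices of Lemma~\ref{lem.penalty}. Hence
\begin{equation}\label{eq.positive}
\re t(\delta,q)\ge h^\nu\omega_*\qquad\text{on }\Cb
\end{equation}
at every vertex. Both sides are affine in each parameter, so~\eqref{eq.positive} holds on the whole cube.

Choose $L\ge\beta h^{-\nu}$. For $\rho>0$ put
\begin{equation}\label{eq.K}
K=F_\rho\diag(-L\lambda,X),\qquad F_\rho=(1+\rho s)^{-4}.
\end{equation}
The matrix $K_c=\lambda^{-4}K$ has entries in $\RH$, so it has a realization with Hurwitz $A_c$. By~\eqref{eq.diag},
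\[
\chi_\delta=1-\beta\omega_*\lambda^2+L\lambda F_\rho\,t(\delta,F_\rho q)
\ \longrightarrow\ \lambda\big(s+1+Lt(\delta,q)-\beta\omega_*\lambda\big)
\quad\text{as }\rho\to0 .
\]
The convergence is uniform in $s\in\Cb$ and $\delta$, because $|F_\rho|\le1$, $F_\rho\to1$ uniformly on bounded sets, and $\lambda(\infty)=0$. By~\eqref{eq.positive}, the last bracket has real part at least $1$. The limit function is therefore nonzero at finite $s$, and it equals $1$ at $\infty$. By compactness it is bounded away from zero. For small $\rho$, the polynomial~\eqref{eq.chi} is thus Hurwitz for all $\delta$.
\end{proof}

\subsection{From controllers to approximate solutions}

\begin{proof}[Proof of Theorem~\ref{thm.embed}(iii)]
At $\delta=0$ we have $\chi_0=1$, so $A_c$ has no eigenvalue in $\Cp$. Hence $K$ is real and holomorphic in $\Cp$, and no $\chi_\delta$ vanishes there. The matrix $K$ need not be diagonal. Put $\Lambda=-K_{00}$ and $q_j=K_{jj}$, and write $\chi_v$ for $\chi_\delta$ when $\delta$ selects $v$.

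In this proof, $\cc$ and the constants in $O(\cdot)$ depend only on the constraint system. They do not depend on $\nu$, $\beta$, $\kappa$, or the controller. This is possible because each test (T1)--(T4) involves a number of channels, and has entries on $\Cp$, bounded independently of these. Constants in $O_\nu(\cdot)$ may also depend on $\nu$.

\emph{Step 1: A Harnack inequality.}
Let $\delta,\delta'$ differ in one coordinate. No convex combination of $\chi_\delta$ and $\chi_{\delta'}$ vanishes, so
\begin{equation}\label{eq.slit}
\chi_{\delta'}/\chi_\delta\notin(-\infty,0]\qquad\text{on }\Cp .
\end{equation}
The principal square root of this ratio maps $\Cp$ into $\Cp$ and is positive at $s=1$. After division by its value at $1$, it maps $\Omega_R$ into $\Omega_R$ by the Schwarz lemma. So on $\Omega_R$ the modulus of the ratio is within a factor $R^2$ of its value at $1$.

Starting from $\chi_0=1$, we get $\chi_\delta(1)>0$ for all $\delta$. The test $v$ is reached by changing at most $|E_v|+2$ coordinates. Thus, for the tests (T1)--(T4) and all $R\ge2$,
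\begin{equation}\label{eq.harnack}
R^{-\cc}\chi_v(1)\le|\chi_v|\le R^{\cc}\chi_v(1)\qquad\text{on }\Omega_R .
\end{equation}

\emph{Step 2: Off-diagonal entries.}
For (T1) with $r=\sigma e_i^\top$ and $c=\sigma'e_j$, where $\sigma,\sigma'=\pm1$,
\[
\chi_v=(1-\sigma K_{i0})(1-\sigma'K_{0j})+\sigma\sigma'\Lambda K_{ij}.
\]
These four functions are positive at $1$ and sum to $4$. By~\eqref{eq.harnack}, each is $O(R^\cc)$ on $\Omega_R$. Signed averages of them give
\begin{equation}\label{eq.off}
K_{i0},\ K_{0j},\ \Lambda K_{ij}=O(R^\cc)\quad\text{on }\Omega_R
\qquad(i,j\ge1,\ i\ne j).
\end{equation}
Averaging over one sign also gives $|K_{i0}(1)|<1$ and $|K_{0j}(1)|<1$.

\emph{Step 3: The gain $\Lambda$ is large.}
The test with value $1$ has $\chi_v=1+\Lambda$. Put $\Gamma=1+\Lambda(1)>0$. The tests with values $1\pm q_i$ have
\begin{equation}\label{eq.T2}
\chi_v=1+\Lambda-K_{i0}\pm(\Lambda q_i+K_{0i}K_{i0}-K_{0i}).
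\end{equation}
Both are positive at $1$. Hence both are less than $2\Gamma+2$ there, and $|\Lambda(1)q_i(1)|<\Gamma+3$. For (T6),
\[
\chi_*=(1-\beta\lambda^2-2K_{0d})(1-\tfrac12K_{d0})+\Lambda q_d .
\]
Since $\chi_*(1)>0$ and $\lambda(1)=\frac12$, we obtain
\begin{equation}\label{eq.gain}
\Lambda(1)q_d(1)>\beta/8-2,\qquad \Gamma>\beta/8-5 .
\end{equation}

Define $M=\Gamma^{2/\nu}$. By~\eqref{eq.gain}, the choice of $\beta$ makes $M$ as large as we wish; in particular $M\ge8$. From now on $2\le R\le M$, so that $R^\cc/\Gamma\le M^{\cc-\nu/2}$ is small for large $\nu$. Applying~\eqref{eq.harnack} to $1+\Lambda$ and to~\eqref{eq.T2} gives
\begin{equation}\label{eq.sizes}
R^{-\cc}\Gamma\le|\Lambda|\le R^\cc\Gamma,\qquad q_i=O(R^\cc)\qquad\text{on }\Omega_R .
\end{equation}
By~\eqref{eq.off} and~\eqref{eq.sizes}, every entry of $K$ other than $K_{00}$ is $O(R^\cc)$.

\emph{Step 4: The equations hold approximately.}
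For $v\ne*$, the Cauchy--Binet formula writes $\chi_v=\det(I-KT_v)$ as a linear combination of minors of $K$ on channel $0$ and the channels of the test. The terms without off-diagonal entries sum to $1+\Lambda t_v(q)$, by~\eqref{eq.diag}. Consider any other monomial. If it does not contain $K_{00}$, it is $O(R^\cc)$. If it does, it contains no other entry of row or column $0$. It then contains a factor $\Lambda K_{ij}$ from~\eqref{eq.off}, and is again $O(R^\cc)$. Thus, for (T1)--(T4),
\begin{equation}\label{eq.expand}
\chi_v=\Lambda t_v(q)+O(R^\cc)\qquad\text{on }\Omega_R .
\end{equation}
For (T5), the same argument with $R=2$ gives this formula at $s=1$ with error $O_\nu(1)$.

Take two tests (T3) with opposite values. By~\eqref{eq.expand} with $R=2$, the two positive numbers $\chi_v(1)$ have sum $O(1)$. Then~\eqref{eq.harnack} and~\eqref{eq.expand} give $\Lambda t_v(q)=O(R^\cc)$. So each copy differs from its original by $O(R^\cc/\Gamma)$, and $\tilde f=O(R^\cc/\Gamma)$. By~\eqref{eq.sizes}, the last bound remains true when the copies in $\tilde f$ are replaced by their originals.

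\emph{Step 5: The denominator $h$ is not too small.}
Positivity of (T5) at $s=1$, together with Step~4 and~\eqref{eq.gain}, gives
\[
\Lambda(1)h(1)^\nu\ge\Lambda(1)q_d(1)-O_\nu(1)\ge1
\]
for large $\beta$. As $\nu$ is odd and $0<\Lambda(1)<\Gamma$, we get $h(1)\ge\Gamma^{-1/\nu}=M^{-1/2}$. By~\eqref{eq.expand}, the test with value $h$ then has $\chi_v(1)\ge\Gamma M^{-1/2}/4$ for large $\nu$. Now~\eqref{eq.harnack} and~\eqref{eq.expand} give $|\Lambda h|\ge R^{-\cc}\Gamma M^{-1/2}-R^\cc$. For large $\nu$, it follows from~\eqref{eq.sizes} that
\[
|h|\ge R^{-\cc}M^{-1/2}\qquad\text{on }\Omega_R .
\]
Define $z_i=q_i/h$ on $\Omega_M$. The case $R=4$ gives $|z_i(2)|\le\cc M^{1/2}\le M$ for large $\beta$. The case $R=M$ and Step~4 give
\begin{equation}\label{eq.approx}
z_i=O(M^\cc),\qquad f(z)=O(M^{\cc-\nu/2})\qquad\text{on }\Omega_M\quad(f\in\mathcal F).
\end{equation}

\emph{Step 6: The positivity constraints hold approximately.}
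Consider a pair~\eqref{eq.pair}. By~\eqref{eq.approx}, we have $z_az_b=1+O(M^{\cc-\nu/2})$, and so $|z_a|,|z_b|\ge M^{-\cc}$ on $\Omega_M$. Let $\chi_a$ and $\chi_b$ belong to the test (T4) with $\theta=1$ and $\theta=0$. By~\eqref{eq.expand},
\[
\chi_a=\Lambda h\,z_a\big(1+O(M^{\cc-\nu/2})\big),\qquad
\chi_b=\Lambda h\,z_b\big(1+O(M^{\cc-\nu/2})\big).
\]
In particular $z_a(1)>0$. By~\eqref{eq.slit}, the ratio $\chi_a/\chi_b$ has a square root $P$ with $\re P>0$, and
\[
(P/z_a)^2=1+O(M^{\cc-\nu/2}).
\]
The function $P/z_a$ is continuous on the connected set $\Omega_M$ and positive at $1$. Hence $P/z_a=1+O(M^{\cc-\nu/2})$. With~\eqref{eq.pair} and~\eqref{eq.approx}, this gives $g(z)=P+O(M^{\cc-\nu/2})$.

For large $\nu$, this error and the error in~\eqref{eq.approx} are at most $1/M$. Dropping the added unknowns leaves an $M$-approximate solution of the original system.
\end{proof}

%======================================================================
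\section{Encoding Integers by Interpolation}\label{sec.integers}
%======================================================================

Let $\Halt\subset\N$ be the halting set. It is recursively enumerable and undecidable. By the theorem of Davis, Putnam, Robinson, and Matiyasevich~\cite{Davis}, there is a polynomial $\Pi$ with integer coefficients such that
\[
m\in\Halt\iff \Pi(m,m_2,\dots,m_J)=0\ \text{ for some }m_2,\dots,m_J\in\N .
\]
Let $D\ge1$ be its degree, and let $\Pi^{\rm h}(X_0,\dots,X_J)$ be its homogenization.

We represent an integer $m_i$ by the delay $e^{-2\pi m_is}$. A real zero-free function $\varphi$ with $|\varphi|\le1$ on $\Cp$ and $\varphi(1)>0$ satisfies $\varphi(2)\ge\varphi(1)^2$. Equality holds only for delays $e^{-\tau s}$, and the condition $\varphi(1+\iu)=\varphi(1)$ then makes $\tau/2\pi$ an integer. We need a quantitative form of this rigidity.

\begin{Lem}[Rigidity]\label{lem.rigid}
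Let $M\ge8$, and let $P$ be real and holomorphic on $\Omega_M$ with $\re P\ge0$. Put $\Delta(P)=2P(1)-P(2)$. Then, with an absolute constant $\cc$,
\[
\Delta(P)\ge-\cc P(1)/M,\qquad
|P(s)-P(1)s|\le\cc\big(|\Delta(P)|+P(1)/M\big)\quad\text{on }\Omega_4 .
\]
\end{Lem}

\begin{proof}
The map $\psi(s)=(s+1/M)/(1+s/M)$ sends $\Cp$ onto $\Omega_M$ and fixes $1$. The Herglotz representation of the real function $\tilde P=P\circ\psi$ reads
\[
\tilde P(s)=\int_{[0,1]}\frac{s}{1-t+ts^2}\,d\mu(t),
\]
where $\mu$ is a nonnegative measure of mass $P(1)$. Hence
\[
P(1)s-\tilde P(s)=\int_{[0,1]}\frac{t\,s(s^2-1)}{1-t+ts^2}\,d\mu(t).
\]
At $s=2$ the integrand is $6t/(1+3t)\ge t$, so $\Delta(\tilde P)\ge\int t\,d\mu\ge0$. On $\Omega_8$ its modulus is at most $\cc t$, so $|\tilde P(s)-P(1)s|\le\cc\Delta(\tilde P)$ there. The representation also gives $|\tilde P'|\le\cc P(1)$ on $\Omega_8$.

For $s\in\Omega_4$ we have $\psi^{-1}(s)\in\Omega_8$ and $|\psi^{-1}(s)-s|\le\cc/M$. Thus $|P-\tilde P|\le\cc P(1)/M$ on $\Omega_4$, and both claims follow.
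\end{proof}

We now define a constraint system. Its unknowns are $\sigma$, $\hat\eta$, and $a_i,\tau_i,\varphi_i,\hat\varphi_i,\psi_i$ for $i=0,\dots,J$. Let $\ell$ be a large even integer, and abbreviate
\[
\eta=(a_0\cdots a_J)^\ell,\qquad
\mu_1=2\lambda-1,\qquad \mu_2=3\lambda-1,\qquad \mu_3=5\lambda^2-4\lambda+1 .
\]
The zeros of $\mu_1,\mu_2,\mu_3$ are $s=1$, $s=2$, and $s=1\pm\iu$, respectively, and $\mu_1'(1)=-\frac12$. A congruence $f\equiv f_0\pmod{\mu}$ stands for the equation $f-f_0=\mu z$ with one more unknown $z$. The set $\mathcal G$ consists of
\begin{equation}\label{eq.S1}
a_i,\quad 1-2a_i,\quad \sigma a_i,\quad \sigma(1-a_i),\quad \psi_i,\quad \tau_0-6,\quad 7-\tau_0 .
\end{equation}
The equations are
\begin{gather}
\eta\hat\eta=1,\qquad \varphi_i\hat\varphi_i=1,\qquad \psi_i(1+\varphi_i)=1-\varphi_i,\label{eq.S2}\\
\sigma\equiv1\ \ (\mathrm{mod}\ \mu_1),\qquad \sigma\equiv2-\eta\ \ (\mathrm{mod}\ \mu_2),\label{eq.S3}\\
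\begin{gathered}
\varphi_i\equiv a_i(1+2\tau_i\mu_1)\ \ (\mathrm{mod}\ \mu_1^2),\\
\varphi_i\equiv(1+\eta)a_i^2\ \ (\mathrm{mod}\ \mu_2),\qquad
\varphi_i\equiv a_i\ \ (\mathrm{mod}\ \mu_3),
\end{gathered}\label{eq.S4}\\
\Pi^{\rm h}(\tau_0,\dots,\tau_J)=0,\qquad \kappa\tau_1=\tau_0 .\label{eq.S5}
\end{gather}

\begin{Prop}[Diophantine encoding]\label{prop.integers}
There is an even $\ell$, depending only on $\Pi$, such that the following holds for every $m\in\N$ and $\kappa=1/m$.
\begin{enumerate}[label=(\roman*)]
\item If $m\in\Halt$, then the system \eqref{eq.S1}--\eqref{eq.S5} has an exact solution.
\item If it has an $M$-approximate solution for some $M\ge8$, then $m\in\Halt$.
\end{enumerate}
\end{Prop}

\begin{proof}[Proof of (i)]
Let $m_0=1$, $m_1=m$, and $\Pi(m_1,\dots,m_J)=0$. The constants $\tau_i=2\pi m_i$ satisfy~\eqref{eq.S5}. By the intermediate value theorem, there is $\eta\in(0,1)$ such that the constants $a_i=e^{-\tau_i}/(1+\eta)$ satisfy $\eta=(a_0\cdots a_J)^\ell$. They lie in $(0,\frac12)$. The function $\sigma=(s+\rho_0)/(1+\rho_0s)$ with $\rho_0=\eta/(3-2\eta)$ satisfies~\eqref{eq.S3} and has positive real part on $\Cb$.

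The conditions~\eqref{eq.S4} prescribe five data of $\varphi_i$:
\[
\varphi_i(1)=\varphi_i(1\pm\iu)=a_i,\qquad \varphi_i'(1)=-\tau_ia_i,\qquad \varphi_i(2)=(1+\eta)a_i^2 .
\]
The function $e^{-P}$ with $P=\tau_is+\ln(1+\eta)$ has exactly these data. To obtain a rational function, put
\[
P_\rho=\frac{\tau_is}{1+\rho s}+\ln(1+\eta)+Q_\rho(\lambda),
\]
where the real polynomial $Q_\rho$ of degree at most $4$ is chosen so that $P_\rho$ and $P$ have the same five data. As $\rho\to0$ we have $Q_\rho\to0$. So for small $\rho>0$ we have $P_\rho\in\RH$ and $\re P_\rho>0$ on $\Cb$.

As a function of $\lambda$, the exponential $e^{-P_\rho}$ is holomorphic near the closed disc $|\lambda-\frac12|\le\frac12$, which corresponds to $\Cb$. Its modulus lies strictly between $0$ and $1$ there. Take a Taylor polynomial of high degree at $\lambda=\frac12$, and restore the five data by another small correction of degree at most $4$. The result is $\varphi_i\in\R[\lambda]$ that satisfies~\eqref{eq.S4} and $0<|\varphi_i|<1$ on $\Cb$. The remaining unknowns are determined by their equations. They belong to $\RH$, and $\re\psi_i>0$ on $\Cb$.
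\end{proof}

\begin{proof}[Proof of (ii)]
Put $\alpha_i=a_i(2)$, $\alpha=\prod_i|\alpha_i|$, and $\epsilon=\alpha^\ell=\eta(2)$. By~\eqref{eq.S1}, we have $-1/M\le\alpha_i\le9/16$. The first equation of~\eqref{eq.S2} and the bound $|\hat\eta(2)|\le M$ give
\[
1/M\le2\epsilon .
\]
So every constraint holds with error at most $2\epsilon$. For $\ell\ge4$ we have $|\alpha_i|\ge\alpha>2\epsilon$, and therefore $\alpha\le\alpha_i\le9/16$.

Below, the constants in $O(\cdot)$ depend only on $\Pi$, and not on $\ell$, $m$, or $M$. Since $\alpha\le9/16$, any quantity $O(\epsilon/\alpha^k)$ with fixed $k$ is as small as we wish for large $\ell$.

\emph{Step 1: Each $a_i$ is nearly constant.}
The functions $P_1=\sigma a_i+1/M$ and $P_2=\sigma(1-a_i)+1/M$ have nonnegative real parts. By~\eqref{eq.S3},
\[
P_1(1)+P_2(1)=1+O(\epsilon),\qquad \Delta(P_1)+\Delta(P_2)=O(\epsilon).
\]
The first claim of Lemma~\ref{lem.rigid} shows that each $\Delta(P_k)$ is $O(\epsilon)$. The second claim then gives $\sigma a_i=P_1(1)s+O(\epsilon)$ and $\sigma=s+O(\epsilon)$ on $\Omega_4$. Dividing, and using Cauchy's estimate, we get
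\begin{equation}\label{eq.const}
a_i=\alpha_i+O(\epsilon)\quad\text{on }\Omega_4,\qquad a_i'(1)=O(\epsilon).
\end{equation}

\emph{Step 2: Each $\varphi_i$ is nearly a delay.}
By~\eqref{eq.S4} and~\eqref{eq.const},
\begin{equation}\label{eq.data}
\varphi_i(1)=\alpha_i+O(\epsilon),\quad
\varphi_i(1+\iu)=\alpha_i+O(\epsilon),\quad
\varphi_i(2)=\alpha_i^2+O(\epsilon).
\end{equation}
By~\eqref{eq.S2}, the function $\varphi_i$ has no zero in $\Omega_M$, and $|\varphi_i||1+\psi_i|\le|1-\psi_i|+1/M$. Since $\re\psi_i\ge-1/M$, we have $|1+\psi_i|\ge7/8$ and $|1-\psi_i|^2\le|1+\psi_i|^2+4/M$. Hence $|\varphi_i|\le1+4/M$.

Lemma~\ref{lem.rigid} therefore applies to the real branch of $P=\ln(1+4/M)-\ln\varphi_i$. By~\eqref{eq.data}, we have $\frac12\le P(1)\le1/\alpha$ and $\Delta(P)=O(\epsilon/\alpha^2)$. Consequently,
\begin{equation}\label{eq.delay}
P(s)=P(1)s+O(\epsilon/\alpha^2)\quad\text{on }\Omega_4,\qquad
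P'(1)=P(1)+O(\epsilon/\alpha^2).
\end{equation}

\emph{Step 3: The integers.}
Comparing $\varphi_i(1+\iu)/\varphi_i(1)$ in~\eqref{eq.data} and~\eqref{eq.delay} gives $e^{-\iu P(1)}=1+O(\epsilon/\alpha^2)$. So $P(1)=2\pi m_i+O(\epsilon/\alpha^2)$ for an integer $m_i$ with $1\le m_i\le1/\alpha$. Cauchy's estimate for the error in the first congruence of~\eqref{eq.S4} gives
\[
-P'(1)\varphi_i(1)=\varphi_i'(1)=a_i'(1)-a_i(1)\tau_i(1)+O(\epsilon).
\]
With \eqref{eq.const}--\eqref{eq.delay}, this yields
\[
\tau_i(1)=2\pi m_i+O(\epsilon/\alpha^2).
\]
The last two constraints in~\eqref{eq.S1} force $m_0=1$. Evaluating~\eqref{eq.S5} at $s=1$ now gives
\[
\Pi(m_1,\dots,m_J)=O(\epsilon/\alpha^{D+1}),\qquad m_1/m-1=O(\epsilon/\alpha^2).
\]
The first quantity is an integer, so it vanishes for large $\ell$. If $m_1\ne m$, the second has modulus at least $1/(m_1+1)\ge\alpha/2$, which is impossible for large $\ell$. Hence $m\in\Halt$.
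\end{proof}

%======================================================================
\section{Undecidability of Robust Regulation}\label{sec.main}
%======================================================================

We can now settle Problem~\ref{prob}.

\begin{Thm}[Undecidability]\label{thm.main}
There are rational matrices $A,A_b,B,C_0,C_1$, where $A_b$ has at most one nonzero entry in each row and column, with the following properties. For $m\in\N$, consider the plants~\eqref{eq.plant} under Assumption~\ref{as.box} with $B_b=0$ and $C=C_0+C_1/m$.
\begin{enumerate}[label=(\roman*)]
\item Every triple $(A^\star,B,C)$ in the box is stabilizable and detectable, and $\begin{bsmallmatrix}A^\star&B\\ C&0\end{bsmallmatrix}$ has full row rank.
\item If $m\in\Halt$, then for all $\ydes$, $k_b\ge0$, and $\eps>0$ there is a robustly stabilizing controller~\eqref{eq.controller} that achieves~\eqref{eq.goal}. If $k_b=0$, it does so with $\eps=0$.
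\item If $m\notin\Halt$, then for every controller~\eqref{eq.controller} some plant in the box has a closed-loop eigenvalue in $\Cp$. Hence~\eqref{eq.goal} fails for every $\eps$, already with $k^\star=0$.
\end{enumerate}
In particular, Problem~\ref{prob} is undecidable, and so is the existence of a robustly stabilizing controller~\eqref{eq.controller}.
\end{Thm}

\begin{proof}
Apply Theorem~\ref{thm.embed} to the system of Proposition~\ref{prop.integers}, with $\kappa=1/m$. Call the resulting family the \emph{core}, and denote its state, input, and output by $x^1,u^1,y^1$. The plant consists of the core and of
\[
\dot x^2=-x^2+u^2,\qquad y=y^1+x^2,
\]
with input $(u^1,u^2)$ and with $k^\star=(k^1,k^2)$ added to the state equations. The nominal matrix corresponds to $\delta_i=\frac12$, and the nonzero entries of $A_b$ equal $\frac12$.

(i) The added states are stable, so stabilizability and detectability follow from Theorem~\ref{thm.embed}(i). By stabilizability, the steady-state equations of the core are solvable for every constant right-hand side. The vectors $x^2$ and $u^2$ can then be chosen to meet the output equation and the remaining state equation. This is the rank condition.

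(ii) By Proposition~\ref{prop.integers}(i) and Theorem~\ref{thm.embed}(ii), some controller $K_c$ robustly stabilizes the core. For a scalar $G>0$, add a proportional-integral part:
\[
\dot w^2=-G(y-\ydes),\qquad u^2=w^2-G(y-\ydes),\qquad u^1=K_c\,(y-w^2).
\]
The difference $e=x^2-w^2$ satisfies $\dot e=-e+k^2$, and $y-w^2=y^1+e$. Let $Z$ collect $e$, $x^1$, and the state of $K_c$. Then
\[
\dot Z=\mathcal A_\delta Z+\mathcal Bk^\star(x),\qquad
\dot y=-G(y-\ydes)+\mathcal C\dot Z,
\]
where $\mathcal A_\delta$ is Hurwitz and $\mathcal A_\delta,\mathcal B,\mathcal C$ do not depend on $G$. In the coordinates $(Z,y)$ the closed-loop matrix is block triangular, so it is Hurwitz. All solutions are bounded because $k^\star$ is bounded.

The signal $k^\star(x(t))$ stays within $k_b$ of the constant $k^\star(0)$. Hence $Z$ is ultimately within $\cc k_b$ of $-\mathcal A_\delta^{-1}\mathcal Bk^\star(0)$, and $\limsup\|\dot Z\|\le\cc k_b$. Here $\cc$ is independent of $G$ and, by compactness, of $\delta$. It follows that $\limsup\|y-\ydes\|\le\cc k_b/G$. Taking $G$ large proves the claim.

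(iii) A controller for the plant, combined with the state $x^2$, is a controller for the core with the same closed-loop matrix. If this matrix had no eigenvalue in $\Cp$ for any $\delta$, then Theorem~\ref{thm.embed}(iii) and Proposition~\ref{prop.integers}(ii) would give $m\in\Halt$. For the offending plant and $k^\star=0$, some two solutions have an unbounded difference. So at least one of them is unbounded.
\end{proof}

For a single stabilizable and detectable plant, a controller of the plant's order always suffices. No substitute for this bound exists for boxes.

\begin{Cor}[No computable order bound]\label{cor.order}
For $m\in\Halt$, let $n_c(m)$ be the least order of a robustly stabilizing controller in Theorem~\ref{thm.main}. No computable function $b:\N\to\N$ satisfies $n_c(m)\le b(m)$ for all $m\in\Halt$. Moreover, robust stabilizability of rational boxes by controllers~\eqref{eq.controller} is many-one equivalent to the halting problem.
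\end{Cor}

\begin{proof}
For a given order, the Routh--Hurwitz criterion expresses robust stabilizability as a first-order sentence over the reals. Such sentences are decidable~\cite{Tarski}. A computable bound $b$ would therefore decide $\Halt$. Trying all orders in turn shows that the robustly stabilizable boxes form a recursively enumerable set. Theorem~\ref{thm.main} reduces $\Halt$ to this set.
\end{proof}

When all plants are stable, the zero controller is robustly stabilizing. The difficulty then reappears in the optimal performance.

\begin{Cor}[Uncomputable optimal performance]\label{cor.hinf}
There is a fixed rational box of Hurwitz matrices $A^\star$, together with rational matrices $B,B_1,C_0,C_1,C_2$, with the following property. Consider
\[
\dot x=A^\star x+Bu+B_1u_p,\qquad y=(C_0+C_1/m)x,\qquad y_p=C_2x,
\]
with scalar $u_p$ and $y_p$. Let $\gamma^\star(m)$ be the infimum, over robustly stabilizing controllers~\eqref{eq.controller}, of the worst-case $H_\infty$ norm from $u_p$ to $y_p$. Then $\gamma^\star(m)=0$ for $m\in\Halt$, and $\gamma^\star(m)\ge1$ otherwise. Hence no algorithm approximates $\gamma^\star$ within any factor, or with additive error less than $\frac12$.
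\end{Cor}

\begin{proof}
Take the core and cut the loop~\eqref{eq.loop}, by putting $\tilde u_0=u_0+u_p$ and $y_p=\beta\lambda^2\omega_*\tilde u_0$. All eigenvalues of the state matrices now equal $-1$.

Suppose that $\gamma^\star(m)<1$. By the small gain theorem, some controller remains robustly stabilizing when we set $u_p=y_p$, which restores the core. Theorem~\ref{thm.embed}(iii) and Proposition~\ref{prop.integers}(ii) then give $m\in\Halt$.

Conversely, let $m\in\Halt$, and use the controller~\eqref{eq.K}. The function $\chi_\delta$ becomes $1+L\lambda F_\rho t(\delta,F_\rho q)$, and the transfer function from $u_p$ to $y_p$ is $\beta\omega_*\lambda^2/\chi_\delta$. As before, $\chi_\delta$ converges uniformly as $\rho\to0$ to $\lambda(s+1+Lt(\delta,q))$, which is bounded away from zero. So the controller is robustly stabilizing for small $\rho$. By~\eqref{eq.positive}, the limit of the transfer function satisfies
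\[
\Big|\frac{\beta\omega_*\lambda}{s+1+Lt(\delta,q)}\Big|
\le\frac{\beta\omega_*}{1+Lh^\nu\omega_*}\le\frac{\beta}{Lh^\nu}.
\]
Since $L$ is arbitrarily large, $\gamma^\star(m)=0$.
\end{proof}

\begin{Rem}[Other classes of controllers]
Let $k^\star=0$ and $m\notin\Halt$. Apply Theorem~\ref{thm.main}(iii) to the linearization of any finite-dimensional, time-invariant, continuously differentiable controller that makes the origin a closed-loop equilibrium. It shows that the origin is unstable for some plant. So robust asymptotic stabilization of the origin is undecidable for this larger class too. The theorem does not cover adaptive schemes that only drive the plant state to zero. For those, a bound on the order of a stabilizing controller for each individual plant is enough~\cite{Mar}, and Theorem~\ref{thm.main}(i) provides one.
\end{Rem}

%======================================================================
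\section{Conclusion}
%======================================================================

For continuous-time multivariable plants with independent interval entries, the existence of an LTI output regulator of free order is undecidable. Every design procedure that always terminates and returns only valid regulators must therefore fail on some solvable instances. No refinement of the Lyapunov functions, relaxations, or solvers can change this.

The dimensions in our construction are fixed but large, and we have not estimated them. The proof does not address single-input single-output plants, full state measurement, or discrete-time plants. It also concerns a box of prescribed size. It leaves open whether the largest stabilizable scaling of a box can be approximated.

\end{document}
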